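# On the generalization gap of robust hypothesis classes

Claude

*Autonomous unpublished manuscript*

### Noise injection is minimax optimal

**Abstract.** This paper asks how well a class of classifiers can generalize if it must be robust and as accurate as a given architecture. Fix a base class of VC dimension $V$ on $\mathbb R^d$. We look for another class, arbitrary and possibly randomized, whose best risk under $\ell_p$ attacks of radius $\alpha$ matches that of the base class under attacks of radius $\kappa\alpha$, with $\kappa\ge2$. For $V\gtrsim d\log d$, and in the worst case over base classes, we show that the smallest adversarial generalization gap of such a class has order
$$\min\Big\{1,\sqrt{V\big(1+d/\kappa^{\min(p,2)}\big)/n}\Big\}.$$
Plain noise injection attains this rate. We also determine the best gap among subclasses of the total variation robust classifiers of Pinot et al., who left open the search for such subclasses. For an arbitrary norm, the role of the dimension is played by the best Rényi robustness parameter of an additive noise. Finally, for every fixed $\kappa$, there is a base class of constant VC dimension on $[-1,1]^d$ for which every such class needs $\Omega(\sqrt d)$ samples.

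## 1 Introduction

Adversarial training selects a model from a fixed class by minimizing its empirical risk under attack. The usual justification is a bound on the generalization gap that holds uniformly over the class.

Pinot et al. [1] proposed to obtain such bounds from randomized classifiers whose output law varies slowly with the input, and they built these classifiers by noise injection. Their bound involves a covering number that can be exponential in the dimension. They asked for subclasses with tighter bounds, and whether robust learning with such classes is possible in high dimension. We give a minimax answer.

### 1.1 Randomized classification under attack in brief

Inputs lie in $\mathbb R^d$, with a norm $\|\cdot\|$ and closed balls $B(x,r)$. We write $B(r)=B(0,r)$. Labels lie in $\{0,1\}$. We identify a randomized classifier with the probability $m(x)\in[0,1]$ that it outputs $1$. Under a distribution $\mathcal D$, its risk and its adversarial risk are
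$$\mathcal R(m)=\mathbb E\,|m(x)-y|,\qquad \mathcal R^{\rm adv}(m;\alpha)=\mathbb E\sup_{\|\tau\|\le\alpha}|m(x+\tau)-y| .$$

The class $\mathcal M_{TV}(\alpha,\epsilon)$ of [1] consists of the classifiers with $|m(x)-m(x')|\le\epsilon$ whenever $\|x-x'\|\le\alpha$. Its members satisfy $\mathcal R^{\rm adv}(m;\alpha)\le\mathcal R(m)+\epsilon$.

### 1.2 Competing with a given architecture

Constant classifiers are robust and generalize well, so the question needs an accuracy requirement. Let $\mathcal H$ be a class of deterministic classifiers of VC dimension at most $V$. We require the new class to match, on every distribution, the best risk of $\mathcal H$ under attacks of a larger radius $\rho$. The new class may depend on $\mathcal H$ in any way. ***How small can its generalization gap be, and can any construction improve on noise injection?***

### 1.3 Contributions

Put $q=\min(p,2)$ and $\operatorname{rate}(N)=\min\{1,\sqrt{N/n}\}$, where $n$ is the sample size. Our first contribution determines the optimal gap when $V\ge Cd\log(2d)$.

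1. For $\ell_p$ attacks, $1\le p\le\infty$, and $\kappa=\rho/\alpha\ge2$, the optimal adversarial generalization gap has order
$$\operatorname{rate}\big(V(1+d/\kappa^q)\big).$$
It is attained by injecting a noise that does not depend on $\mathcal H$ (Theorem 4).
2. For subclasses of $\mathcal M_{TV}(\alpha,\epsilon)$, the optimal standard generalization gap is given by the same formula with $\kappa=\epsilon\rho/\alpha$ (Theorem 4).
3. For every norm and $\epsilon=1/2$, the term $d/\kappa^q$ is replaced by the best Rényi robustness parameter of a bounded additive noise. The upper and lower bounds match up to a factor $6$ in the radius of that noise (Theorems 1 and 3).

Our second contribution covers small VC dimension and bounded inputs. For each fixed $\kappa$, we build a class of constant VC dimension on $[-1,1]^d$ that forces a gap of order at least $\operatorname{rate}(\sqrt d)$ (Theorem 5). Hence no bound in terms of $V$, $\kappa$ and $n$ alone can tend to zero with $n$.

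The main new step is the lower bound, which holds against every choice of class.

## 2 Related Work

### 2.1 Adversarial generalization

Dimension-dependent lower bounds are known for particular distributions [2] and for particular classes, such as linear predictors [3]. Montasser, Hanneke and Srebro [4] showed that a VC class may not be robustly learnable by any rule that outputs one of its members. We use their idea of hiding adversarial examples near the points missing from the sample. A new class could remove isolated adversarial examples by cleaning the base classifiers, so our construction must also defeat every such cleaning.

Montasser [5] and Hanneke and Shaeiri [6] recently proved that bagging learns VC classes robustly with sample complexity linear in $V$. The excess risk in [6] is $O(\sqrt{V/n})$. Our results show that uniform convergence over a fixed class cannot give this guarantee.

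Alon, Hanneke, Holzman and Moran [7] found a similar failure of empirical risk minimization for partial concept classes. Our base classes are total, and the obstruction is geometric.

### 2.2 Learning with tolerance

Comparing with a larger radius is the tolerant model of Ashtiani, Pathak and Urner [8]. The closest upper bounds are in [8, 9, 10]. For balls, their dependence on $V$ and $d$ is at best of order $Vd\log(1+\frac1{\kappa-1})$, which is $Vd/\kappa$ for large $\kappa$. For attacks restricted to $k$ points, the adversarial loss class has complexity $O(V\log k)$ [11]. Lemma 1 below replaces $\log k$ by a channel capacity. The sample complexity lower bounds of [9, 10] concern proper learners.

### 2.3 Limits of noise injection

Noise injection underlies randomized smoothing [12], and lower bounds on the necessary noise appear in [13, 14, 15]. Lemma 4 is an estimate of that kind. Those works limit one family of defenses. We turn a limit on noise into a statistical lower bound for every class.

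Three tools have antecedents elsewhere. The squared cosine density is used in [16]. The duality in Section 6 is related to the equivalence between property A and operator norm localization [17]. The link between weight and rank in tensor codes, used in Section 7, appears in [18].

## 3 Definition of faithful classes and of their generalization gap

Throughout, $c$ and $C$ denote positive absolute constants, and classifiers are measurable. For a density $\nu$, we write $\nu_\tau$ for its translate by $\tau$. We use the Kullback–Leibler divergence $D_1$ and the Rényi divergence $D_{1/2}(\nu,\nu')=-2\log\int\sqrt{\nu\nu'}$.

A *loss class* is a set $\mathcal F$ of functions $\mathbb R^d\times\{0,1\}\to[0,1]$. Its generalization gap is
$$\operatorname{Gap}_n(\mathcal F)=\sup_{\mathcal D}\ \mathbb E_{\mathcal S\sim\mathcal D^n}\sup_{f\in\mathcal F}\big(\mathbb E_{\mathcal D}f-\mathbb E_{\mathcal S}f\big).$$

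**Definition 1 (Faithful and sound classes).** A loss class $\mathcal F$ is *$\rho$-faithful* to $\mathcal H$ if, for every finitely supported $\mathcal D$,
$$\inf_{f\in\mathcal F}\mathbb E_{\mathcal D}f\le\inf_{h\in\mathcal H}\mathcal R^{\rm adv}(h;\rho)+\tfrac1{10}.$$
It is *$r$-sound* if $f(x,0)+f(x',1)\ge\frac12$ for all $f\in\mathcal F$ and all $x,x'$ with $\|x-x'\|\le r$.

The slack $1/10$ only strengthens the lower bounds. The classes of Theorem 1 need no slack, and they satisfy the inequality for all $\mathcal D$.

Soundness holds in both cases of interest.

- Adversarial losses at radius $\alpha$ are $\alpha$-sound, since $f(x,0)+f(x',1)\ge m(x')+1-m(x')$. The same holds for any certified upper bound on these losses.
- For $\epsilon\le1/2$, the standard losses of $\mathcal M_{TV}(\alpha,\epsilon)$ are $r$-sound with $r=\alpha\lfloor1/(2\epsilon)\rfloor$. To see this, subdivide the segment $[x,x']$.

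**Definition 2 (Minimax gaps).** We set
$$G^{\rm adv}=\sup_{{\rm VC}(\mathcal H)\le V}\ \inf_{\mathcal F}\ \operatorname{Gap}_n(\mathcal F).$$
Here $\mathcal F$ ranges over the $\rho$-faithful classes made of adversarial losses, at radius $\alpha$, of randomized classifiers. We define $G^{TV}_\epsilon$ in the same way, using standard losses of members of $\mathcal M_{TV}(\alpha,\epsilon)$.

**Definition 3 (Optimal Rényi parameter).** For $\kappa\ge2$, let
$$\Lambda(\kappa)=\inf_\nu\ \sup_{\|\tau\|\le1}D_{1/2}(\nu,\nu_\tau),$$
where $\nu$ ranges over the probability densities supported in $B(\kappa)$.

We use three standard facts, all found in [19].

- **(F1)** A class of VC dimension at most $k$ has at most $\Phi_k(z)=\sum_{j\le k}\binom zj$ traces on $z$ points. For $z\ge k$, we have $\Phi_k(z)\le(ez/k)^k$.
- **(F2)** For every probability measure $\mu$ and $\delta\in(0,1]$, a class of VC dimension at most $V$ has a $\delta$-cover for the distance $\mu(h\ne h')$ of log-size at most $CV\log(2/\delta)$.
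- **(F3)** Suppose that, on every sample and for every $\gamma\in(0,1]$, the class $\mathcal F$ has an empirical $L_2$ cover of radius $\gamma$ and log-size at most $\psi(\gamma)$. Then $\operatorname{Gap}_n(\mathcal F)\le Cn^{-1/2}\int_0^1\sqrt{\psi(\gamma)}\,d\gamma$.

## 4 Generalization gap of noise injection

Given a noise $Z$ with density $\nu$, noise injection turns $h$ into the randomized classifier
$$u_h(x)=\mathbb P\big(h(x+Z)=1\big).$$
We first show that its statistical cost is controlled by the information that the adversary can send through the noise.

**Lemma 1 (Capacity bound).** *Suppose that a density $\mathfrak q$ satisfies $D_1(\nu_\tau,\mathfrak q)\le I$ for all $\|\tau\|\le r$. Let ${\rm VC}(\mathcal H)\le V$, and let $\mathcal F=\{f_h\}_{h\in\mathcal H}$ be a loss class with*
$$|f_h(x,y)-f_{h'}(x,y)|\le\sup_{\|\tau\|\le r}|u_h-u_{h'}|(x+\tau).$$
*Then $\operatorname{Gap}_n(\mathcal F)\le C\operatorname{rate}(V(1+I))$.*

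*Proof.* For any set $E$ and any $\|\tau\|\le r$, data processing gives
$$\nu_\tau(E)\log\frac1{\mathfrak q(E)}\le I+\log2. \tag{1}$$
Fix a sample. Let $\mathfrak q_i$ be the translate of $\mathfrak q$ by $x_i$, and let $\bar{\mathfrak q}$ be the average of these measures. Put $\delta=e^{-2(I+1)/\gamma}$.

Suppose that $\bar{\mathfrak q}(h\ne h')\le\gamma^2\delta/2$. By Markov's inequality, $\mathfrak q_i(h\neq h')\le\delta$ for all but a fraction $\gamma^2/2$ of the indices. At these indices, (1) gives $|f_h-f_{h'}|\le\gamma/2$. The empirical $L_2$ distance between $f_h$ and $f_{h'}$ is therefore at most $\gamma$.

By (F2), we may take $\psi(\gamma)=CV(1+I)/\gamma$ in (F3). The integral converges, which proves the lemma. ∎

**Lemma 2 (Bounded noise for $\ell_p$).** *Let $1\le p\le\infty$ and $r\le\rho/2$. There are a density $\nu$ supported in the $\ell_p$ ball $B(\rho/2)$ and a density $\mathfrak q$ such that*
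$$D_1(\nu_\tau,\mathfrak q)\le C\big(1+d(r/\rho)^q\big)\qquad\text{whenever }\|\tau\|_p\le r.$$

*Proof.* **Case $p\le4$.** Let $\mathfrak q$ be the product Laplace law of scale $b=\rho d^{-1/p}/96$. Under $\mathfrak q$ we have $\mathbb E\|Z\|_p^p\le24(\rho/96)^p$, so $a:=\mathfrak q(B(\rho/2))\ge1/2$. Let $\nu$ and $\nu'$ be $\mathfrak q$ conditioned on this ball and on its complement.

A shift $u$ of the unit Laplace law has divergence $|u|-1+e^{-|u|}\le|u|^q$. The power mean inequality then gives
$$D_1(\mathfrak q_\tau,\mathfrak q)\le\sum_j|\tau_j/b|^q\le d\,(96r/\rho)^q.$$
We conclude with the inequality
$$aD_1(\nu_\tau,\mathfrak q)+(1-a)D_1(\nu'_\tau,\mathfrak q)\le D_1(\mathfrak q_\tau,\mathfrak q)+\log2 .$$

**Case $p>4$.** Put $b=\rho d^{-1/p}/2$ and $\delta=2r/\rho\le1$. Define
$$\phi(z)=\cos^2(\pi z/2)\mathbf 1_{|z|\le1},\qquad \omega(z)=\phi(z)+\delta^2e^{-|z|}.$$
Let $\nu$ and $\mathfrak q$ be the product laws of $\phi$ and of $\omega/(1+2\delta^2)$, both scaled by $b$. We claim that
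$$\int\phi_u\log(\phi_u/\omega)\le C(\delta^2+u^4/\delta^2)\qquad\text{for all }u\in\mathbb R. \tag{2}$$

For $|u|>1$, the integral is at most $|u|+1+\log\delta^{-2}\le3u^4/\delta^2$.

For $|u|\le1$, integrate $x\log(x/y)\le(x-y)^2/y+x-y$ over $[-2,2]$. This bounds the integral by $\int_{-2}^2(\phi_u-\omega)^2/\omega$. Since $\sqrt\phi$ is Lipschitz, we have $|\phi_u-\phi|\le C(|u|\sqrt\phi+u^2)$. Also $\omega\ge\max(\phi,e^{-2}\delta^2)$ on $[-2,2]$. The integral is thus at most $C(u^2+u^4/\delta^2+\delta^2)$, which implies (2).

Now sum (2) over $u_j=\tau_j/b$, using $\sum_ju_j^4\le d\delta^4$. The normalization of $\omega$ adds at most $2d\delta^2$. The total is at most $Cd\delta^2$. ∎

**Theorem 1 (Upper bounds).** *The following hold for all $V,d,n\ge1$.*

1. *For $\ell_p$ and $\kappa=\rho/\alpha\ge2$, we have $G^{\rm adv}\le C\operatorname{rate}(V(1+d/\kappa^q))$.*
2. *For $\ell_p$ and $\kappa=\epsilon\rho/\alpha\ge2$, we have $G^{TV}_\epsilon\le C\operatorname{rate}(V(1+d/\kappa^q))$.*
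3. *For any norm and $\kappa=\rho/\alpha\ge2$, we have $G^{TV}_{1/2}\le C\operatorname{rate}(V(1+\Lambda(\kappa)))$.*

*Proof.* In each case we attach to $h$ a loss that vanishes at $(x,y)$ whenever $h=y$ on $B(x,\rho)$. This gives faithfulness.

(1) Take the noise of Lemma 2 with $r=\alpha$. If $h=y$ on $B(x,\rho)$, then $u_h=y$ on $B(x,r)$. Lemma 1 applies to the adversarial losses of the classifiers $u_h$.

(2) Take the noise of Lemma 2 with $r=\alpha/\epsilon$, and set
$$m_h(x)=\sup_\tau\big(u_h(x+\tau)-\|\tau\|/r\big).$$
This function takes values in $[0,1]$ and is $1/r$-Lipschitz, so it lies in $\mathcal M_{TV}(\alpha,\epsilon)$. The supremum can be restricted to $\|\tau\|\le r$. Hence the loss of $m_h$ vanishes where required, and Lemma 1 applies.

(3) Put $b=e^{-(\Lambda(\kappa)+1)/2}$ and $a=b^2/4$. Choose $\nu$ supported in $B(\rho)$ with $\int\sqrt{\nu\nu_\tau}\ge b$ for all $\|\tau\|\le\alpha$. If $\|x-x'\|\le\alpha$, data processing gives
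$$b\le\sqrt{u_h(x)u_h(x')}+\sqrt{(1-u_h(x))(1-u_h(x'))}.$$
So $u_h(x)<a$ and $u_h(x')>1-a$ cannot both hold.

Define $\Psi(u)=\frac12\min(1,u/a)$ on $[0,\frac12]$, and extend it by $\Psi(1-u)=1-\Psi(u)$. Let $m_h=\Psi\circ u_h$. Its values at $x$ and $x'$ are never on strictly opposite sides of $1/2$, so $m_h\in\mathcal M_{TV}(\alpha,1/2)$. Its loss vanishes where required, since $\Psi$ fixes $0$ and $1$.

Let $\bar\nu$ be the average of the $\nu_{x_i}$ over a sample. The squared empirical distance between $m_h$ and $m_{h'}$ is at most $\bar\nu(h\ne h')/(2a)$. We conclude by (F2) and (F3), with $\psi(\gamma)=CV\log(1/(a\gamma^2))$. ∎

For $p=2$, the Gaussian pre-processing of [1] also attains the first bound. With variance $\rho^2/(40d)$, the noise leaves $B(\rho/2)$ with probability at most $1/10$, and Lemma 1 applies with $I=20d/\kappa^2$.

## 5 A lower bound for every class

A sound loss must be large at one end of any short edge whose ends have different labels. The designer of the class may choose which end. We arrange many such edges so that every choice produces a large gap, while the base class keeps a small VC dimension.

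**Definition 4 (Web).** Fix $r,\rho>0$. A *$(D,k,s)$-web* consists of:

- a finite set $\Omega\subset\mathbb R^d$;
- a finite bipartite multigraph with vertex set $A$, sides $0$ and $1$, and a position map $\pi:A\to\Omega$;
- a partition of its edges into $D$ matchings, called *colors*, each covering at least $0.9|A|$ vertices;
- functions $g_v,g_{e,v}:\Omega\to\{0,1\}$, for each vertex $v$ and each edge $e$ at $v$.

These must satisfy four conditions.

- **(W1)** Adjacent vertices have positions at distance at most $r$.
- **(W2)** $g_v(w)=1$ whenever $\|w-\pi(v)\|\le2\rho$.
- **(W3)** For each $v$ and $w$, all but at most $s$ edges $e=uv$ at $v$ satisfy both $g_{e,v}(w)=g_v(w)$ and $g_{e,u}(w)=0$. We call the remaining edges *exceptional* for $(v,w)$.
- **(W4)** The family $\mathcal G$ of all these functions, together with the zero function, has VC dimension at most $k$.

**Lemma 3.** *Let $\hat\mu$ be the empirical measure of $n$ uniform draws from $[N]$, with $N\ge2$. Put $a_i=1/N-\hat\mu_i$ and $\Delta=\sum_ia_i^+=\sum_ia_i^-$. Then $\mathbb E\Delta\ge\frac18\operatorname{rate}(N)$.*

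*Proof.* The centered binomial variable $X=na_1$ has variance $v\ge n/(2N)$ and fourth moment at most $3v^2+v$. Hölder's inequality gives $\mathbb E|X|\ge v/\sqrt{3v+1}\ge\frac12\min(v,\sqrt v)$. Finally, $\mathbb E\Delta=\frac N{2n}\mathbb E|X|$. ∎

**Theorem 2 (From webs to generalization gaps).** *Suppose that a $(D,k,s)$-web exists, with $D\ge16$ and integers $k,s\ge1$. Put $N=\lfloor\frac k2\log_2D\rfloor$. There is a finite class $\mathcal H$ with ${\rm VC}(\mathcal H)\le Ck\log(2s)$ such that every $r$-sound class $\mathcal F$ that is $\rho$-faithful to $\mathcal H$ satisfies*
$$\operatorname{Gap}_n(\mathcal F)\ge\tfrac1{80}\operatorname{rate}(N)\qquad\text{for all }n.$$

*Proof.* **Step 1: a code.** We choose words $c_\sigma\in[D]^N$, indexed by $\sigma\in\{0,1\}^N$, such that any two agree in fewer than $k$ places. Each word excludes at most $2^ND^{N-k}$ words. A greedy choice therefore yields at least $D^k2^{-N}\ge2^N$ of them.

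**Step 2: the class.** Let $\tilde A=A\times\{0,1\}^N$. An element of $\tilde A$ inherits the side and the position of its vertex.

For each $\sigma$ and each $i\in[N]$, we partition $\tilde A$ into blocks. If $\sigma_i=1$, we pair $(u,a)$ with $(v,a\oplus\sigma)$ whenever $uv$ is an edge of color $c_\sigma(i)$. All other blocks are singletons. Blocks defined from different $\sigma$ share at most one element.

A *tuple* is an element $t\in\tilde A^N$. Its *label* $y(t)$ is the sum modulo $2$ of the sides of its coordinates. A *$\sigma$-box* is a product $Q=\prod_iQ_i$, where $Q_i$ is a block for $(\sigma,i)$. For each $\sigma$, the $\sigma$-boxes partition the tuples. A *line of direction $i$* is obtained by fixing all coordinates except the $i$-th.

For every line $L$, place a translate $\Omega_L$ of $\Omega$ in $\mathbb R^d$, with distinct translates more than $2\rho$ apart. Let $x(t,i)$ be the copy of $\pi(t_i)$ in $\Omega_L$, where $L$ is the line of direction $i$ through $t$.

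Each $\sigma$-box $Q$ defines a classifier $h_{\sigma,Q}$. For a line $L$ of direction $i$, its restriction to $\Omega_L$ is:

- $0$, if $L\cap Q=\emptyset$;
- $y(t)g_v$, if $L\cap Q=\{t\}$, where $v$ is the vertex of $t_i$;
- $g_{e,v}$, if $|L\cap Q|=2$. Here $e$ is the edge defining $Q_i$, and $v$ is the vertex in coordinate $i$ of the tuple of $L\cap Q$ with label $1$.

Extend all these functions to $\mathbb R^d$ through one fixed nearest point map onto $\bigcup_L\Omega_L$. This does not change the VC dimension. Let $\mathcal H$ be the resulting class.

A point of $B(x(t,i),\rho)$ is sent by this map to a point within $2\rho$ of $x(t,i)$. So (W2) gives
$$h_{\sigma,Q}=y(t)\ \text{ on }B(x(t,i),\rho)\qquad\text{whenever }t\in Q\text{ and }\sigma_i=0. \tag{3}$$

**Step 3: the VC dimension.** Let $Z\subset\bigcup_L\Omega_L$ be shattered, with $z=|Z|\ge k$. Some $h_{\sigma^*,Q^*}$ equals $1$ on $Z$. Call a line $L$ *occupied* if $\Omega_L$ meets $Z$. There are at most $z$ occupied lines, and each of them meets $Q^*$.

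Suppose that $h_{\sigma,Q}$ has a nonzero trace on $Z$. Then some occupied line meets both $Q$ and $Q^*$. Hence $Q_j\cap Q_j^*$ is empty for at most one $j$. There are four cases.

*(a) $Q_i\cap Q_i^*=\emptyset$ for some $i$, and $\sigma\ne\sigma^*$.* The other intersections are singletons, so only one line meets both boxes. This case gives at most $z\Phi_k(z)$ traces.

*(b) $Q_i\cap Q_i^*=\emptyset$ for some $i$, and $\sigma=\sigma^*$.* Then $Q_j=Q_j^*$ for $j\ne i$. The occupied lines that meet $Q$ are exactly those of direction $i$. On each of them the classifier is one of two members of $\mathcal G$, according to the parity of the sides of the fixed coordinates. This case gives at most $z\Phi_k(z)^2$ traces.

*(c) No intersection is empty, and $\sigma=\sigma^*$.* Then $Q=Q^*$, which gives one trace.

*(d) No intersection is empty, and $\sigma\neq\sigma^*$.* Then $Q\cap Q^*=\{t\}$, and every line that meets both boxes passes through $t$. The tuple $t$ lies in $Q^*$ and on an occupied line, so it has at most $2z$ possible values. Fix one of them.

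Consider a point of $Z$ that is the copy of $w\in\Omega$ on the line of direction $i$ through $t$, and let $v$ be the vertex of $t_i$. Record the pairs $(i,c)$ such that $c$ is the color of an exceptional edge for $(v,w)$. Over all such points, the recorded pairs form a set $J$ of size at most $sz$. Put
$$J_\sigma=\{(i,c)\in J:\ \sigma_i=1,\ c_\sigma(i)=c\}.$$

We claim that $J_\sigma$ determines the trace. If it contains a pair $(i,c)$, then the edge defining $Q_i$ is known, and so is the classifier on the line of direction $i$ through $t$. Otherwise, (W3) shows that the classifier equals $y(t)g_v$ at all points of $Z$ on that line. On occupied lines that avoid $t$, it is zero.

By Step 1, any $k$ elements of $J_\sigma$ determine $\sigma$. So there are at most $\Phi_k(sz)$ different sets $J_\sigma$, and this case gives at most $2z\Phi_k(sz)$ traces.

Adding the zero trace, we obtain $2^z\le6z(esz/k)^{2k}$. With $\zeta=z/k$, this implies $2^\zeta\le6\zeta(es\zeta)^2$. Hence $z\le Ck\log(2s)$.

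**Step 4: the gap.** Let $\mathcal D_t$ be uniform on the $N$ examples $(x(t,i),y(t))$. We generate the samples of all the $\mathcal D_t$ from the same $n$ uniform indices, and use the notation of Lemma 3. Under $\mathcal D_t$, the true mean of $f$ minus its empirical mean is
$$\sum_ia_if(x(t,i),y(t)).$$

Fix the indices, with $\Delta>0$, and set $\sigma_i=\mathbf 1\{a_i>0\}$. For a $\sigma$-box $Q$, draw $t$ uniformly from $Q$ and draw $i$ with probability $a_i^-/\Delta$. By (3), $h_{\sigma,Q}$ has zero adversarial risk at radius $\rho$ on the resulting example. Faithfulness gives $f_Q\in\mathcal F$ with
$$\mathbb E_{t\in Q}\sum_ia_i^-f_Q(x(t,i),y(t))\le\Delta/8.$$

If $|Q_i|=2$, the tuples of $Q$ form pairs that differ only in coordinate $i$. The two examples of a pair have opposite labels and lie within distance $r$. Soundness gives $\mathbb E_{t\in Q}f_Q(x(t,i),y(t))\ge1/4$.

When $\sigma_i=1$, at least $90\%$ of the tuples lie in a box with $|Q_i|=2$. Averaging over all tuples, we get
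$$\mathbb E_t\sup_{f\in\mathcal F}\sum_ia_if(x(t,i),y(t))\ge\Big(\frac{0.9}4-\frac18\Big)\Delta=\frac\Delta{10}.$$
This inequality is trivial when $\Delta=0$. Take the expectation over the indices and apply Lemma 3. Some fixed $t$ then gives the stated bound. ∎

When $n<N$, the vector $\sigma$ marks exactly the unseen examples. Suppose that $\mathcal F$ contains, for each $h$, a loss that vanishes wherever $h$ is robustly correct at radius $\rho$. Then $f_Q$ can be chosen with zero training loss, so the gap is attained by an empirical risk minimizer.

## 6 Optimality of noise injection

### 6.1 Building webs for an arbitrary norm

We now show that if no noise has a small Rényi parameter, then a web with many colors exists.

**Proposition 1.** *Let $r\le\rho/2$ and $\lambda=e^{-\Lambda(6\rho/r)/2}\le1/15$. For any norm on $\mathbb R^d$, there is a $(D,k,1)$-web with $D=\lfloor1/(15\lambda)\rfloor$ and $k\le Cd\log(2d)$.*

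*Proof.* **Step 1: duality.** By scaling,
$$\lambda=\sup_\nu\min_{\|\tau\|\le r/2}\int\sqrt{\nu\nu_\tau},$$
where $\nu$ ranges over the densities supported in $B(3\rho)$. The integral is concave in $\nu$, and it is continuous and even in $\tau$. The laws on $B(r/2)$ form a weakly compact convex set. By the minimax theorem [20], there is a symmetric random vector $T\in B(r/2)$ with $\mathbb E\int\sqrt{\nu\nu_T}\le\lambda$ for all such $\nu$.

The operator $f\mapsto\mathbb Ef(\cdot+T)$ is self-adjoint, preserves positivity and commutes with translations. Its compression to $L_2$ of any ball of radius $3\rho$ therefore has norm at most $\lambda$.

**Step 2: discretization.** Put $R=100dr$, and let $\Omega$ be a maximal $r/4$-separated subset of $B(R+r)$. A volume comparison gives $|\Omega|\le(809d)^d$. Write $\hat x$ for a nearest point of $\Omega$ to $x$.

Let $Y$ be uniform on $B(R)$ and independent of $T$. Define
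$$\xi(a,b)=\mathbb P\big(\hat Y=a,\ \widehat{Y+T}=b\big),\qquad \mu(a)=\frac{\operatorname{vol}\{x\in B(R+r):\hat x=a\}}{\operatorname{vol}B(R)}.$$
Both marginals of $\xi$ are at most $\mu$, and $\sum_a\mu(a)\le1.02$. If $\xi(a,b)>0$, then $\|a-b\|\le r$.

Let $P(a,b)=\xi(a,b)/\sqrt{\mu(a)\mu(b)}$. For $w\in\Omega$, let $P_w$ be the submatrix indexed by $\Omega\cap B(w,2\rho+r)$. The cells of these points lie in $B(w,3\rho)$. Applying Step 1 to nonnegative functions that are constant on cells gives
$$\|P_w\|_{\rm op}\le\lambda. \tag{4}$$
Some entry of $\xi$ is at least $|\Omega|^{-2}$, so (4) also gives $D\le|\Omega|^2$.

**Step 3: random matchings.** Put $M=100|\Omega|^2$. On each side, create $n_a=\lceil M\mu(a)\rceil$ vertices at position $a$. Each side has at most $1.03M$ vertices.

Fix a matching with $\lfloor M\xi(a,b)\rfloor$ edges from position $a$ on side $0$ to position $b$ on side $1$. It has at least $0.99M$ edges. To obtain each color, permute the vertices of each position and side uniformly at random. All permutations are independent.

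A uniform permutation of $n_a$ objects takes $j$ prescribed values with probability $(n_a-j)!/n_a!\le(e/n_a)^j$. Hence a color contains a given set of edges, with positions $(a_l,b_l)$, with probability at most
$$\prod_l\frac{e^2M\xi(a_l,b_l)}{n_{a_l}n_{b_l}}\le\prod_l\frac{e^2P(a_l,b_l)}{\sqrt{n_{a_l}n_{b_l}}}.$$

Consider the oriented cycles of length $2j$ that are rooted on side $0$ and have all their positions in $B(w,2\rho+r)$. Two parallel edges count as a cycle. We sum the last bound over colors, vertices and positions. By (4), the expected number of such cycles is at most
$$(e^2D)^{2j}\operatorname{tr}\big((P_wP_w^\top)^j\big)\le|\Omega|\,4^{-j}.$$

Summing over $j\ge1$ and $w$, we find an outcome with at most $|\Omega|^2$ such cycles in total. Delete one edge from each. Every color keeps at least $0.98M$ edges, so it covers more than $90\%$ of the vertices.

**Step 4: the functions.** Let $U_w$ be the set of vertices with positions in $B(w,2\rho)$. By Step 3, the edges that meet $U_w$ form a forest. Root each of its trees.

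Set $g_v(w)=\mathbf 1\{v\in U_w\}$. Set $g_{e,v}(w)=1$ exactly when $v\in U_w$ and $v$ is the parent end of $e$ in this forest. Conditions (W1) and (W2) are clear. Only the edge from $v$ to its parent can be exceptional for $(v,w)$, so (W3) holds with $s=1$. Finally, $|\mathcal G|\le C|\Omega|^4$, which gives (W4). ∎

**Theorem 3 (Lower bound for every norm).** *Let $r\le\rho/2$ and $V\ge Cd\log(2d)$. There is a class $\mathcal H$ of VC dimension at most $V$ such that every $r$-sound class $\mathcal F$ that is $\rho$-faithful to $\mathcal H$ satisfies*
$$\operatorname{Gap}_n(\mathcal F)\ge c\operatorname{rate}\big(V(1+\Lambda(6\rho/r))\big)\qquad\text{for all }n.$$
*In particular, for $\kappa=\rho/\alpha\ge2$,*
$$c\operatorname{rate}\big(V(1+\Lambda(6\kappa))\big)\le G^{TV}_{1/2}\le C\operatorname{rate}\big(V(1+\Lambda(\kappa))\big).$$

*Proof.* Write $\Lambda=\Lambda(6\rho/r)$. Suppose first that $\Lambda\ge20$. Proposition 1 gives a web with $D\ge e^{\Lambda/4}\ge16$. It remains a web when $k$ is increased to $\lfloor cV\rfloor$. Theorem 2 then applies with $N\ge cV\Lambda$.

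Suppose now that $\Lambda<20$. Take $V$ points $x_i$ at mutual distances greater than $2\rho$. Let $\mathcal H$ consist of all their labelings, extended by a nearest point map. Let $\mathcal D$ be uniform on the examples $(x_i,0)$.

With the notation of Lemma 3, put $y_i=\mathbf 1\{a_i>0\}$. Faithfulness gives $f$ with $\sum_i|a_i|f(x_i,y_i)\le\Delta/4$. Soundness gives $f(x_i,0)\ge\frac12-f(x_i,1)$. Hence $\sum_ia_if(x_i,0)\ge\Delta/4$, and Lemma 3 yields a gap of at least $c\operatorname{rate}(V)$.

The last assertion follows by taking $r=\alpha$ and using Theorem 1. ∎

The parameter $\Lambda$ is defined through additive noise only. Theorem 3 shows that it governs every robust class, including those designed with full knowledge of $\mathcal H$.

### 6.2 The optimal gap against $\ell_p$ adversaries

**Lemma 4.** *For the $\ell_p$ norm, $1+\Lambda(\kappa)\ge cd/\kappa^q$.*

*Proof.* Suppose that $T\in B(1)$ is a symmetric random vector, and that a function $F>0$ satisfies $\mathbb EF(x+T)\le\lambda F(x)$ on $B(\kappa)$. For a density $\nu$ supported in $B(\kappa)$, integrate the inequality
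$$2\sqrt{\nu(x)\nu(x+T)}\le\nu(x)\frac{F(x+T)}{F(x)}+\nu(x+T)\frac{F(x)}{F(x+T)}.$$
We get $\mathbb E\int\sqrt{\nu\nu_T}\le\lambda$, and so $\Lambda(\kappa)\ge2\log(1/\lambda)$.

**Case $p\ge2$.** Let $a=d^{-1/p}$, and let $T$ be uniform on $\{\pm a\}^d$. Take $F(x)=e^{-\theta\|x\|_2^2}$ with $\theta=1/(4a^2\kappa^2)$. On $B(\kappa)$ we have $\|x\|_2^2\le da^2\kappa^2$. Therefore
$$\frac{\mathbb EF(x+T)}{F(x)}=e^{-\theta a^2d}\prod_j\cosh(2\theta ax_j)\le e^{-d/(8\kappa^2)}.$$

**Case $p<2$.** Take $b=\lfloor d/\ell\rfloor$ disjoint groups of $\ell=\lceil4(2\kappa)^p\rceil$ coordinates. If $b=0$, there is nothing to prove. Otherwise let $a=b^{-1/p}$. Independently in each group, let $T$ equal $\pm a$ at one uniform coordinate, with a uniform sign. All other coordinates of $T$ are zero.

Call a coordinate of $x$ *large* if $|x_j|\ge a/2$. Let $F(x)=3^{-l/2}$, where $l$ is the number of large coordinates. On $B(\kappa)$ we have $l\le b\ell/4$.

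Moving a coordinate that is not large multiplies $F$ by $1/\sqrt3$. Moving a large one multiplies $F$ by at most $\sqrt3$. By the inequality of arithmetic and geometric means, we may take
$$\lambda=\Big(\frac{\sqrt3}4+\frac3{4\sqrt3}\Big)^b=\Big(\frac{\sqrt3}2\Big)^b.\qquad∎$$

**Theorem 4 (Minimax generalization gap).** *Let $1\le p\le\infty$, $q=\min(p,2)$, $n\ge1$ and $V\ge Cd\log(2d)$. Up to absolute constants,*
$$G^{\rm adv}\asymp\min\left\{1,\sqrt{\frac Vn\Big(1+d\Big(\frac\alpha\rho\Big)^q\Big)}\right\}\qquad\text{if }\rho\ge2\alpha,$$
$$G^{TV}_\epsilon\asymp\min\left\{1,\sqrt{\frac Vn\Big(1+d\Big(\frac\alpha{\epsilon\rho}\Big)^q\Big)}\right\}\qquad\text{if }\epsilon\le\tfrac12\text{ and }\epsilon\rho\ge2\alpha.$$

*Proof.* The upper bounds are in Theorem 1. For the lower bounds, combine Theorem 3 with Lemma 4. Take $r=\alpha$ in the first case. In the second, take $r=\alpha\lfloor1/(2\epsilon)\rfloor$, which lies between $\alpha/(4\epsilon)$ and $\rho/4$. ∎

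The classical rate $\sqrt{V/n}$ is thus available for the adversarial gap exactly when $\rho/\alpha\gtrsim d^{1/q}$. The required loss in radius is $\sqrt d$ for every $p\ge2$, and $d$ for $p=1$.

## 7 Constant VC dimension and bounded images

Theorem 4 lets $V$ grow with $d$, and its distributions are spread over a large region. We now remove both features, at the cost of a smaller power of $d$. In this section, a subscript $\kappa$ marks constants that depend only on $\kappa$.

**Theorem 5.** *Let $\kappa\ge2$, $\rho=\kappa r$, $1\le p\le\infty$ and $d\ge d_\kappa$. For the $\ell_p$ norm, there is a class $\mathcal H$ of VC dimension at most $V_\kappa$ such that every $r$-sound class $\mathcal F$ that is $\rho$-faithful to $\mathcal H$ satisfies*
$$\operatorname{Gap}_n(\mathcal F)\ge\tfrac1{80}\operatorname{rate}\big(c_\kappa\sqrt d\big)\qquad\text{for all }n.$$
*If $\rho\le c_\kappa d^{1/p}$, all the distributions involved can be supported in $[-1,1]^d$.*

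*Proof.* We build a web on binary matrices in which nearby points differ by a matrix of bounded rank. Put $K=\lceil64\kappa^2\rceil$, $\ell=2^{4K}$ and $R=5K$. Let $b=\lfloor\gamma_\kappa\sqrt d\rfloor$, where $\gamma_\kappa>0$ is sufficiently small.

**Step 1: a linear code.** Split the coordinates of $\mathbb F_2^{b\ell}$ into $b$ groups of size $\ell$. Call a vector *light* if it has exactly one nonzero entry in each group. Let $\mathcal C$ be the kernel of a uniform random binary matrix with $2Kb$ rows. Each nonzero vector belongs to $\mathcal C$ with probability $\ell^{-b/2}$. These events are independent for linearly independent vectors.

As $b\to\infty$, each of the following holds with probability tending to one.

- $\mathcal C$ contains $D\ge\frac12\ell^{b/2}$ light vectors $a_1,\dots,a_D$. This follows from Chebyshev's inequality.
- Every nonzero word of $\mathcal C$ has weight greater than $b/4$. The failure probability is at most $(4e\ell)^{b/4}\ell^{-b/2}$.
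- Every $R$-dimensional subspace of $\mathcal C$ has support larger than $Kb$. The failure probability is at most $\binom{b\ell}{Kb}2^{RKb}\ell^{-Rb/2}\le\ell^{-Kb/4}$.

Fix such a code, and let $\Gamma$ be the $\mathbb F_2$-span of the matrices $a_ca_c^\top$. Its elements are symmetric, with rows and columns in $\mathcal C$. An element of rank greater than $R$ has more than $Kb$ nonzero rows, and hence weight greater than $Kb^2/4$. Each generator has exactly one nonzero entry in each of the $b^2$ submatrices given by a pair of groups.

**Step 2: an embedding.** Read the elements of $\Gamma$ as real matrices with entries $0$ and $1$. If $p\le2$, multiply them by $rb^{-2/p}$.

If $p>2$, first apply to each of the $b^2$ submatrices a linear map $J:\mathbb R^{\ell^2}\to\mathbb R^{\ell'}$ with $\frac12\|z\|_2\le\|Jz\|_p\le\|z\|_2$, and then multiply by $rb^{-2/p}$. By Dvoretzky's theorem [21], such a map exists with $\ell'$ depending only on $\ell$.

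In both cases, two elements that differ by a generator are mapped within distance $r$. Two elements whose difference has rank greater than $R$ are mapped to points at distance greater than $r\sqrt K/4\ge2\rho$. For $p>2$, this uses the power mean inequality over the submatrices.

The embedding uses at most $d/2$ coordinates if $\gamma_\kappa$ is small. We identify $\Gamma$ with its image $\Omega$.

**Step 3: the web.** Let $A=\Gamma\times\mathbb F_2$. Color $c$ joins $(X,0)$ to $(X+a_ca_c^\top,1)$. We denote a vertex and its matrix by the same letter. For an edge $e=uv$, put
$$g_v(w)=\mathbf 1\{\operatorname{rk}(v-w)\le R\},\qquad g_{e,v}(w)=g_v(w)\,\mathbf 1\{\operatorname{rk}(u-w)>\operatorname{rk}(v-w)\}.$$
Step 2 gives (W1) and (W2).

If $\operatorname{rk}(v-w)\ge R+2$, no edge is exceptional for $(v,w)$. Otherwise, note that adding $a_ca_c^\top$ to $v-w$ increases the rank unless $a_c$ lies in its column space. Only those colors can be exceptional. Thus (W3) holds with $s=2^{R+1}$.

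For (W4), let $Z$ be shattered. Some function equals $1$ on $Z$, so after a translation every $w\in Z$ has rank at most $R$. Any function that is nonzero on $Z$ then involves only matrices $u,v$ of rank at most $2R+1$.

Write such a matrix as $v=PGP^\top$, where the columns of $P$ are a basis of its column space. Let $W$ be the union of the column spaces of the elements of $Z$, so that $|W|\le2^R|Z|$. Record $G$. For each linear combination of the columns of $P$, also record which element of $W$ it equals, if any.

Suppose that $v$ and $v'=P'GP'^\top$ have the same record, and let $w\in Z$. Some invertible matrix $S$ fixes the column space of $w$ pointwise and satisfies $SP=P'$. Then $S(v-w)S^\top=v'-w$, so the two ranks agree.

The number of records is at most $C_\kappa(2^R|Z|+1)^{2^{2R+1}}$, and each trace is determined by at most two records. The number of traces is therefore bounded by a polynomial in $|Z|$ that depends only on $\kappa$. This gives $|Z|\le k_\kappa$.

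Theorem 2 now applies, with $b\le N\le C_\kappa b$. This proves the first assertion.

**Step 4: fitting into the cube.** We reduce the number of translates $\Omega_L$ used in Theorem 2. For the present web, the tuples form an $\mathbb F_2$-vector space and the label $y$ is linear. Lines are cosets of the coordinate subspaces $E_i$. The $\sigma$-boxes are cosets of a subspace $Q_\sigma$ of dimension at most $N$. The set
$$\Sigma=\bigcup_{\sigma,\sigma',i,j}\big(Q_\sigma+Q_{\sigma'}+E_i+E_j\big)$$
has at most $2^{C_\kappa b^2}$ elements. Intersecting $\ker y$ with the kernel of a random linear map, we obtain a subspace $\mathcal K\subset\ker y$ of index at most $2^{C_\kappa b^2}$ with $\mathcal K\cap\Sigma=\{0\}$.

Let $\theta\in\mathcal K$ act on tuples, lines and boxes by translation. For $L$ of direction $i$, let it send $w\in\Omega_L$ to $w+\pi(\theta_i)\in\Omega_{L+\theta}$, with addition in $\Gamma$. This action is free on lines. It preserves labels, differences in $\Gamma$ and the definition of the classifiers.

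Identify the points of each orbit, keeping one copy of $\Omega$ per orbit of lines. Define each classifier on an orbit as its maximum there. At most one line of an orbit meets a given box, so (3) still holds. Step 4 of Theorem 2 is unchanged.

A shattered set lifts to the lines that meet one box $Q^*$. For any box $Q$, at most one translate $Q+\theta$ meets these lines, because two such $\theta$ would differ by an element of $\Sigma$. Each nonzero trace is therefore a trace of the original class on the lifted set. The bound on the VC dimension is unchanged.

At most $2^{C_\kappa b^2}$ copies remain. Separate them in the unused coordinates by the words of a binary code of minimum distance at least $d/10$. A greedy choice gives $2^{cd}$ such words, which is enough if $\gamma_\kappa$ is small. When $\rho\le c_\kappa d^{1/p}$, the copies are more than $2\rho$ apart. Each coordinate of $\Omega$ is at most $\ell rb^{-2/p}\le1$ in absolute value. All the points thus lie in $[-1,1]^d$. ∎

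## 8 Lessons and open problems

Robust randomized classes can generalize in high dimension without exponential cost. If they must compete with a class of VC dimension $V$, their sample complexity is at most of order $V(1+d/\kappa^q)$. When $V\gtrsim d\log d$, no choice of class improves this in the worst case. The lower bound also applies to certified upper bounds on the adversarial loss.

The results concern uniform convergence over a class fixed before seeing the data, and worst-case base classes. They do not limit other learning rules, as [5, 6] show, and a particular architecture may behave better.

Two questions remain open. First, for constant $V$ and fixed $\kappa$, on $\mathbb R^d$ or on the cube, we place the optimal sample complexity between $\sqrt d$ and $d$ but do not determine it. Second, for a general norm we prove the matching upper bound only for $\mathcal M_{TV}(\alpha,1/2)$. We do not know whether $\Lambda$ also bounds $G^{\rm adv}$ from above.

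## References

[1] R. Pinot, L. Meunier, F. Yger, C. Gouy-Pailler, Y. Chevaleyre, J. Atif. On the robustness of randomized classifiers to adversarial examples. arXiv:2102.10875, 2021.

[2] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Madry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.

[3] D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

[4] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

[5] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[6] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[7] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

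[8] H. Ashtiani, V. Pathak, R. Urner. Adversarially robust learning with tolerance. *ALT*, 2023.

[9] R. Bhattacharjee, M. Hopkins, A. Kumar, H. Yu, K. Chaudhuri. Robust empirical risk minimization with tolerance. *ALT*, 2023.

[10] H. Ashtiani, V. Pathak, R. Urner. Simplifying adversarially robust PAC learning with tolerance. arXiv:2502.07232, 2025.

[11] I. Attias, A. Kontorovich, Y. Mansour. Improved generalization bounds for adversarially robust learning. arXiv:1810.02180.

[12] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[13] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

[14] A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

[15] A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

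[16] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

[17] H. Sako. Property A and the operator norm localization property for discrete metric spaces. *J. Reine Angew. Math.*, 2014.

[18] P. Austrin, S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *ICALP*, 2011.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.

[21] A. Dvoretzky. Some results on convex bodies and Banach spaces. *Proc. Internat. Sympos. Linear Spaces*, 1961.
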